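# A Short Proof of Fast Sketching for Polynomial Kernels of Polynomial Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Song, Woodruff, Yu and Zhang gives an oblivious linear sketch for the degree-$q$ polynomial kernel of $n$ points in $\mathbb R^d$. The sketch has $\widetilde O(\epsilon^{-2}nq^2)$ rows, can be applied in time $\widetilde O(nd+\epsilon^{-2}n^2q^2)$, and gives a $(1\pm\epsilon)$ spectral approximation with high probability. We give a short proof of this theorem, using a variant of their sketch. The proof consists of one probabilistic lemma and one induction on $n\times n$ Gram matrices. It imports only Hoeffding's inequality and the matrix Chernoff bound.

## 1. Introduction

Kernel methods represent $n$ points in $\mathbb R^d$ by the $n\times n$ matrix of their pairwise kernel values. Filling in this matrix entry by entry costs $O(n^2d)$ time, which is far more than the input size $nd$ when the data is dense and high-dimensional. Polynomial kernels are a central case, because many other kernels expand into them, sometimes with terms of large degree.

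Song, Woodruff, Yu and Zhang [9] showed that a polynomial kernel of any degree can be sketched obliviously while the term $nd$ in the running time grows only by logarithmic factors. We reprove their theorem without assuming any result about sketching. The bounds are theirs, and our contribution is the simpler proof.

## 2. Main Problem

Let $X\in\mathbb R^{d\times n}$ have columns $x_1,\dots,x_n$. Its polynomial kernel of degree $k$ is the matrix $P_k$ with entries $\langle x_i,x_j\rangle^k$. If $X^{\otimes k}\in\mathbb R^{d^k\times n}$ denotes the matrix with columns $x_i^{\otimes k}$, then $P_k=(X^{\otimes k})^\top X^{\otimes k}$. We write $G\approx_\epsilon K$ for $(1-\epsilon)K\preceq G\preceq(1+\epsilon)K$.

**Goal:** draw a linear map $\Pi$ without looking at $X$, so that $Z=\Pi X^{\otimes q}$ has few rows, can be computed quickly from $X$, and satisfies $Z^\top Z\approx_\epsilon P_q$.

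We use $\otimes$ for the Kronecker product and $\circ$ for the entrywise product. For matrices $A,B$ with $n$ columns, $A\odot B$ is the matrix whose $i$-th column is the Kronecker product of their $i$-th columns. Since $\langle x\otimes y,x'\otimes y'\rangle=\langle x,x'\rangle\langle y,y'\rangle$,

$$(A\odot B)^\top(A\odot B)=(A^\top A)\circ(B^\top B).\tag{1}$$

Running times count arithmetic operations. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(ndq/(\epsilon\delta))$, where $\delta$ is the failure probability.

## 3. Prior Works

TensorSketch [7, 3] needs a number of rows exponential in $q$. Ahle et al. [1] made the dependence polynomial by arranging degree-two sketches in a binary tree, and used TensorSRHT as a building block. Song et al. [9] removed the factor $q$ from the term $nd$ by repeated squaring. Woodruff and Zandieh [12] later gave data-dependent sampling algorithms for the regularized problem.

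The closest work to ours is [9], from which we take the idea of sharing computation across the tree. Its analysis has four parts:

- embedding theorems for the subsampled randomized Hadamard transform (SRHT) and for TensorSRHT, both imported from earlier work;
- a lemma on tensor powers of a subspace embedding;
- an analysis of the tree when $q$ is a power of two;
- an extension to other degrees through binary expansion.

Our Lemma 2 replaces the first part. The Schur product theorem [8] and a single induction replace the other three. The tensor-power lemma [9, Lemma 4.5] expresses the same monotonicity as our Lemma 3.

The embedding property in Lemma 2 is known, and [1, Section 5] establishes a stronger property of TensorSRHT by a longer argument. Our proof follows the flatten-then-sample method of Ailon and Chazelle [2] and Tropp [10]. Malik and Becker [6] applied this method to Kronecker products by multiplying the coherences of the factors, which costs about $n^3$ rows for two factors.

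Beretta and Musco [4] obtained nearly linear dimension for Khatri–Rao sketches of fixed order with independent sub-Gaussian factors. They combine a chaos moment bound, truncation and the matrix Chernoff bound. Lemma 2 has the same outline, but Hoeffding's inequality suffices for the tail bound and no truncation is needed.

## 4. Our Result

We first recall the two earlier algorithms. The tree of [1] has $q$ leaves, each of which sketches the input. Every internal node sketches the tensor product of its children, and all nodes use independent randomness. The algorithm of [9] uses one sketch for all leaves and one for all internal nodes, so only $O(\log q)$ nodes have to be evaluated.

We use **one independent sketch for each degree**. All our sketches are of the following kind.

**The basic sketch (TensorSRHT [1]).** Let $a,b$ be powers of two, and let $H_a$ be the Walsh–Hadamard matrix, which has entries $\pm1$ and satisfies $H_a^\top H_a=aI$. Let $D,D'$ be diagonal matrices of independent uniform signs, and set

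$$F=H_aD\otimes H_bD',\qquad\text{so that}\qquad F^\top F=ab\,I.$$

An *$(a,b,s)$-sketch* $S\in\mathbb R^{s\times ab}$ consists of $s$ rows of $F$, drawn uniformly and independently, each scaled by $s^{-1/2}$. Every coordinate of $S(x\otimes y)$ has the form $s^{-1/2}(H_aDx)_i(H_bD'y)_j$. Two fast Hadamard transforms therefore compute $S(x\otimes y)$ in time $O(a\log a+b\log b+s)$.

**The algorithm.** Pad $X$ with zero rows so that $d$ is a power of two, and let $s$ be a power of two. Take a $(d,1,s)$-sketch $S_1$ and $(s,s,s)$-sketches $S_2,\dots,S_q$, all independent. Define

$$Z_1=S_1X,\qquad Z_k=S_k\big(Z_{\lfloor k/2\rfloor}\odot Z_{\lceil k/2\rceil}\big)\quad(2\le k\le q).\tag{2}$$

Output $Z_q$. Only the degrees that the recursion reaches are sampled and computed, and each is computed once. For $q=13$ these are $1,2,3,4,6,7,13$. This is the familiar halving scheme for fast exponentiation.

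In (2), every sketch is independent of the matrix to which it is applied. This differs from [9], where the internal sketch is applied again to its own output. We make no claim about that variant, and the theorem does not require it.

**Theorem 1** (Song, Woodruff, Yu and Zhang [9]). *Let $n,d,q\in\mathbb N_+$ and $\epsilon,\delta\in(0,1)$. There is a distribution over matrices $\Pi\in\mathbb R^{s\times d^q}$, depending only on these parameters, with*

$$s=\Theta\!\left(\epsilon^{-2}nq^2\log^3\frac{2ndq}{\epsilon\delta}\right)=\widetilde\Theta(\epsilon^{-2}nq^2),$$

*such that for every fixed $X\in\mathbb R^{d\times n}$, with probability at least $1-\delta$,*

$$(\Pi X^{\otimes q})^\top(\Pi X^{\otimes q})\approx_\epsilon(X^{\otimes q})^\top X^{\otimes q}.$$

*The matrix $\Pi X^{\otimes q}$ can be computed from $X$ in time $O(nd\log d+ns\log s\log 2q)=\widetilde O(nd+\epsilon^{-2}n^2q^2)$.*

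## 5. Analysis

We use two standard inequalities.

**Hoeffding's inequality [5].** For a uniform sign vector $\sigma$, a fixed vector $v$ and $L>0$,

$$\Pr\big[\langle\sigma,v\rangle^2>L\|v\|_2^2\big]\le2e^{-L/2}.$$

**Matrix Chernoff bound [11, Theorem 1.1].** Let $v_1,\dots,v_s\in\mathbb R^r$ be independent, with $\mathbb E\,v_tv_t^\top=I$ and $\|v_t\|_2^2\le R$. For $\eta\in(0,1)$, we have $\frac1s\sum_tv_tv_t^\top\approx_\eta I$ except with probability at most $2re^{-\eta^2s/(3R)}$.

The first lemma bounds the error of a single sketch.

**Lemma 2.** *Let $S$ be an $(a,b,s)$-sketch with $a,b\le N$. Let $\eta\in(0,1)$ and $L>0$, and suppose $s\ge2nL^3/\eta^2$. For every fixed $Y\in\mathbb R^{ab\times n}$, we have $(SY)^\top SY\approx_\eta Y^\top Y$ except with probability at most $6nN^3e^{-L/2}$.*

*Proof.* We may assume $Y\ne0$. Let the $r\le n$ columns of $U$ be an orthonormal basis of the column space of $Y$. It suffices to show that $(SU)^\top SU\approx_\eta I$.

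*Flatten.* Each entry of $FU$ has the form $\sigma^\top M\tau$. Here $\sigma$ and $\tau$ are independent uniform sign vectors (a row of $H_aD$ and a row of $H_bD'$). The matrix $M$ is a column of $U$ reshaped to size $a\times b$, so $\|M\|_F=1$. Apply Hoeffding's inequality to $\tau$ and each of the $a$ rows of $M$. Then, given $\tau$, apply it to $\sigma$ and $M\tau$. Except with probability $2(a+1)e^{-L/2}$,

$$(\sigma^\top M\tau)^2\le L\|M\tau\|_2^2\le L^2\|M\|_F^2=L^2.$$

There are $abr$ entries. So, except with probability $4nN^3e^{-L/2}$, every row of $FU$ has squared norm at most $nL^2$.

*Sample.* Fix $D,D'$ for which this holds. A uniformly random row $v^\top$ of $FU$ satisfies $\mathbb E\,vv^\top=U^\top F^\top FU/(ab)=I$, and $(SU)^\top SU$ is the average of $s$ independent copies of $vv^\top$. The matrix Chernoff bound with $R=nL^2$ gives $(SU)^\top SU\approx_\eta I$ except with probability $2ne^{-2L/3}$. Adding the two failure probabilities proves the lemma. ∎

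The second lemma carries errors through a product. It is a standard form of the Schur product theorem [8].

**Lemma 3.** *If $0\preceq G\preceq G'$ and $0\preceq K\preceq K'$, then $G\circ K\preceq G'\circ K'$.*

*Proof.* Every positive semidefinite matrix is a Gram matrix. By (1), the entrywise product of two of them is therefore positive semidefinite. Apply this to both terms on the right of

$$G'\circ K'-G\circ K=(G'-G)\circ K'+G\circ(K'-K).\qquad∎$$

*Proof of Theorem 1.* Set

$$\eta=\frac{\epsilon}{4q},\qquad\Lambda=\frac{2ndq}{\epsilon\delta},\qquad L=200\ln\Lambda,$$

and let $s$ be the least power of two with $s\ge2nL^3/\eta^2$.

*Linearity.* Put $\Pi_1=S_1$ and $\Pi_k=S_k(\Pi_{\lfloor k/2\rfloor}\otimes\Pi_{\lceil k/2\rceil})$. The identity $(Ax)\otimes(By)=(A\otimes B)(x\otimes y)$ gives $Z_k=\Pi_kX^{\otimes k}$ by induction. We take $\Pi=\Pi_q$, which does not depend on $X$.

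*Every sketch succeeds.* Let $G_k=Z_k^\top Z_k$. The input to $S_k$ is determined by $X$ and $S_1,\dots,S_{k-1}$, so we may condition on it and apply Lemma 2. By (1) and a union bound,

$$G_1\approx_\eta P_1,\qquad G_k\approx_\eta G_{\lfloor k/2\rfloor}\circ G_{\lceil k/2\rceil}\quad(2\le k\le q),\tag{3}$$

except with probability $6qnN^3e^{-L/2}$, where $N=\max(d,s)$. We have $qn\le\delta\Lambda/2$, $N\le16\Lambda^2L^3$, $\Lambda=e^{L/200}$ and $L\ge138$. Hence this probability is at most $12288\,\delta L^9e^{-0.465L}\le\delta$.

*The errors accumulate.* Assuming (3), we claim that for all $k\le q$,

$$(1-\eta)^{2k-1}P_k\preceq G_k\preceq(1+\eta)^{2k-1}P_k.\tag{4}$$

The case $k=1$ is part of (3). For $k\ge2$, let $i=\lfloor k/2\rfloor$ and $j=\lceil k/2\rceil$. By (3), Lemma 3 and the induction hypothesis,

$$G_k\preceq(1+\eta)\,G_i\circ G_j\preceq(1+\eta)^{1+(2i-1)+(2j-1)}P_i\circ P_j=(1+\eta)^{2k-1}P_k.$$

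The lower bound follows in the same way. Finally, $(1+\eta)^{2q}\le e^{\epsilon/2}\le1+\epsilon$ and $(1-\eta)^{2q}\ge1-\epsilon$. Thus $G_k\approx_\epsilon P_k$ for every $k\le q$.

*Running time.* By induction on $l$, the only degrees at depth $l$ of the recursion are $\lfloor q/2^l\rfloor$ and $\lceil q/2^l\rceil$. So $O(\log2q)$ matrices $Z_k$ are computed. The matrix $Z_1$ costs $O(nd\log d+ns)$, and each of the others costs $O(ns\log s)$. ∎

## 6. Applications

We record two consequences of the same argument.

**Fewer rows.** The factor $q^2$ is needed only in the intermediate matrices.

**Corollary 4.** *Theorem 1 also holds with $\widetilde O(\epsilon^{-2}n)$ rows and running time $\widetilde O(nd+\epsilon^{-2}n^2q^2)$.*

*Proof.* Apply Theorem 1 with parameters $\epsilon/3$ and $\delta/2$. Compose the result with an independent $(s,1,s')$-sketch, where $L'=2\ln(12ns^3/\delta)$ and $s'=\lceil18nL'^3/\epsilon^2\rceil$. By Lemma 2, this step has error at most $\epsilon/3$ except with probability $\delta/2$. It costs $O(ns\log s+ns')$, and $(1\pm\epsilon/3)^2$ lies in $[1-\epsilon,1+\epsilon]$. ∎

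**Finite Taylor expansions.** The proof controls all degrees up to $q$ at once, and only $Z_1$ reads the data.

**Corollary 5.** *Let $K=\sum_{l=0}^qC_lP_l$, where all $C_l\ge0$ and $P_0$ is the all-ones matrix. In time $\widetilde O(nd+\epsilon^{-2}n^2q^3)$ one can compute a matrix $W$ with $\widetilde O(\epsilon^{-2}nq^3)$ rows such that $W^\top W\approx_\epsilon K$ with probability at least $1-\delta$.*

*Proof.* Compute all of $Z_1,\dots,Z_q$ by (2), and let $Z_0$ be a row of ones. Form $W$ by stacking the matrices $\sqrt{C_l}\,Z_l$. On the event (3), summing the relations $G_l\approx_\epsilon P_l$ with weights $C_l$ gives the claim. ∎
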